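\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\def\QED{\hfill$\Box$\par\medskip}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\Large\bf The Price of Strong Convergence}

\vspace{5pt}
{\Large\bf for Gradient and Conditional Gradient Methods}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove that a weakly convergent method for smooth convex optimization in a Hilbert space cannot always be replaced with a strongly convergent one that is comparably fast on the same problem. We construct random problems on which the conditional gradient method with line search reduces the objective error linearly from every starting point. At the same time, each strongly convergent method that forms convex combinations of the answers of a specified linear minimization oracle almost surely has error at least $1/(50k)$ for all large $k$. On other problems, the gradient method with Polyak's step-size has error at most $2^{-k^{2}}$ from a given starting point, whereas each strongly convergent first-order method has error $\Omega((k\ln k)^{-2})$ with probability at least $0.99$. For the gradient projection method with step-size $1/L$, we show that a nonincreasing rate $O(r_k)$ can always be retained together with strong convergence if and only if $\sum_k\sqrt{r_k/k}<\infty$ or $\liminf_k k^{2}r_k>0$.
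\end{abstract}

\section{Introduction}\label{sc:1}

Let $H$ be a real separable Hilbert space of infinite dimension. Given a closed convex set $D\subseteq H$ and a smooth convex function $f$, we consider the problem
\begin{equation}\label{eq:1.1}
\min_{x\in D}\to f(x).
\end{equation}
We write $f^{*}$ for its optimal value and call $\Delta(x)=f(x)-f^{*}$ the error of a point $x\in D$. If the problem is ill-posed, points with small error may be far from all the solutions. The iterates of the basic gradient type methods may then fail to converge in norm; see \cite{Bai78,Gul91,Hun04,BCP24}. Strong convergence can be restored by Tikhonov regularization \cite{Vas81} or by auxiliary projections \cite{BC01}, and one naturally wants to know what this costs.

Konnov \cite{Kon17} studied this question for the gradient projection and conditional gradient methods. His two-level regularized versions converge strongly and attain accuracy $\alpha$ in $O(\alpha^{-1-2\sigma})$ iterations, with $\sigma>0$ arbitrarily small. This is close to the bound $O(\alpha^{-1})$ of the basic methods. The same goal has since been pursued for accelerated methods; see e.g.\ \cite{ACR18,AHN26,She26}. These results compare worst-case bounds, and they suggest that strong convergence is almost free. However, on a particular problem the basic method is often much faster than its worst-case bound. The user who regularizes it would like to keep the speed that it actually has.

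In this paper, we show that no regularization technique, and no other modification, can guarantee this. Our lower bounds count oracle calls only. They allow arbitrary queries, unlimited memory and randomization.

For the conditional gradient method with line search, we construct problems with a quadratic objective and a unique solution $x^{*}$ on which the error decreases linearly from every starting point. Nevertheless, consider any method that reports a convex combination $w^{k}$ of its starting point and of $k$ answers of a specified exact linear minimization oracle. Almost surely, for all large $k$,
$$
\Delta(w^{k})>1/(50k)\quad\text{or}\quad\|w^{k}-x^{*}\|>1/2
$$
(Theorem \ref{thm:7.1}). Thus, the requirement of strong convergence raises the complexity from $O(\ln(1/\alpha))$ to $\Omega(1/\alpha)$, and Konnov's exponent cannot be brought below one even on these problems.

We find a similar gap in unconstrained minimization (Theorem \ref{thm:5.1}). From a given starting point, the gradient method with Polyak's step-size has error at most $2^{-k^{2}}$. Each strongly convergent first-order method has error $\Omega((k\ln k)^{-2})$ with probability at least $0.99$, and this bound is sharp up to the logarithms.

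For the gradient projection method with the fixed step-size $1/L$, where $L$ is the Lipschitz constant of the gradient, we obtain a complete answer in terms of rates (Theorem \ref{thm:6.2}). Let $\{r_k\}$ be positive and nonincreasing. The rate $O(r_k)$ forces the iterates to converge strongly if and only if $\sum_k\sqrt{r_k/k}<\infty$. If this series diverges, some other method can always combine the same rate with strong convergence if and only if $\liminf_k k^{2}r_k>0$. We also observe that a rate of gradient projection which holds uniformly over the starting points near the minimal norm solution can always be retained (Theorem \ref{thm:3.1}). In this respect, the two basic methods of \cite{Kon17} behave in opposite ways.

We do not know of earlier lower complexity bounds that are caused by the requirement of strong convergence alone. Several of our tools are known. Slow rotation through successive coordinate planes is the mechanism of the examples in \cite{Bai78,Gul91,Hun04}. Chains of affine functions and bisection arguments go back to \cite{NY83}; the local smoothing of such chains and the use of random directions follow \cite{GN15,WS16}. The sparsity bound for a simplex comes from \cite{Jag13,Lan13}. Asymptotic rates on a single problem, without conditions on the convergence of the points, are studied in \cite{SW23,HJ26}.

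\section{Properties of the basic methods}\label{sc:2}

After scaling $f$ we may suppose that $L=1$. Our basic assumptions are the following.

\medskip
{\bf (A1)} {\em The set $D\subseteq H$ is nonempty, closed and convex, the function $f:H\to\mathbb R$ is convex and has a $1$-Lipschitz gradient $f'$, and problem (\ref{eq:1.1}) has a solution.}
\medskip

We denote by $x^{\dagger}$ the solution of minimal norm and by $\pi_X$ the projection onto $X$. The gradient projection method with the fixed step-size is
\begin{equation}\label{eq:2.1}
x^{k+1}=Tx^{k},\qquad Tx=\pi_D[x-f'(x)],\qquad x^{0}\in D .
\end{equation}

\begin{proposition}\label{pro:2.1}
Let {\bf (A1)} hold.

(i) (See \cite{BC17}.) For each $x\in D$ and each solution $x^{*}$,
$$
\|Tx-x^{*}\|\le\|x-x^{*}\|,\qquad f(Tx)\le f(x)-0.5\|Tx-x\|^{2},
$$
and $\{T^{k}x\}$ converges weakly to a solution.

(ii) (See \cite{Vas81}.) The minimizer over $D$ of $\varphi_\varepsilon(x)=f(x)+0.5\varepsilon\|x\|^{2}$ converges strongly to $x^{\dagger}$ as $\varepsilon\searrow0$.

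(iii) (See \cite{BT09}.) Let a convex function $\varphi$ have an $L$-Lipschitz gradient and a minimizer $\bar u$ over $D$. Starting from $u\in D$ and using $K$ gradients, the accelerated gradient projection method finds a point $u'\in D$ with $\varphi(u')-\varphi(\bar u)\le2L\|u-\bar u\|^{2}/K^{2}$.
\end{proposition}

Our unconstrained examples will be Moreau envelopes.

\begin{proposition}\label{pro:2.2}
(See \cite{BC17}.) Let $F:H\to[0,\infty)$ be convex and $2$-Lipschitz, and let
\begin{equation}\label{eq:2.2}
f(x)=\min_{p\in H}\{F(p)+0.5\|p-x\|^{2}\}.
\end{equation}
The minimizer $p$, called the proximal point of $x$, is unique and is characterized by $x-p\in\partial F(p)$; in particular, $\|x-p\|\le2$. The function $f$ is convex, $0\le f\le F$, and its gradient $f'(x)=x-p$ is $1$-Lipschitz.
\end{proposition}

The next lemma is a standard finite length argument.

\begin{lemma}\label{lm:2.1}
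Let $\{r_k\}$ be positive and nonincreasing, and let
\begin{equation}\label{eq:2.3}
\sum_{k\ge1}\sqrt{r_k/k}<\infty .
\end{equation}
Suppose that $\{x^{k}\}\subset D$ satisfies $\Delta(x^{k})=O(r_k)$ and $f(x^{k+1})\le f(x^{k})-c\|x^{k+1}-x^{k}\|^{2}$ for some $c>0$. Then $\{x^{k}\}$ converges strongly.
\end{lemma}
{\bf Proof.}
By the Cauchy--Schwarz inequality,
$$
\sum_{2^{m}\le k<2^{m+1}}\|x^{k+1}-x^{k}\|\le\sqrt{2^{m}\Delta(x^{2^{m}})/c}.
$$
By the condensation test, (\ref{eq:2.3}) is equivalent to $\sum_m\sqrt{2^{m}r_{2^{m}}}<\infty$. Hence the sequence has finite length.
\QED

We now specify the competing methods. A {\em first-order method} is given $D$ and $x^{0}$. It chooses query points $x\in H$ one at a time and receives $f(x)$ and $f'(x)$. After the $k$-th answer it {\em reports} a point $w^{k}\in D$. The queries and reports are arbitrary measurable functions of the previous answers and of an independent random seed. Convergence of a method always refers to its reports, and nothing is required of its queries.

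In the lower bounds, the problem is drawn from a fixed distribution, which the method may know. Probabilities refer to both the problem and the seed. In particular, for each deterministic method there is a single problem on which the stated bound holds. The spaces built below are isometric to $H$, and we identify them with $H$.

\section{Two-level method that keeps the uniform rate}\label{sc:3}

We begin with a simple positive result, which will also show how sharp our lower bounds are. It uses the two-level scheme of \cite{Kon17} with accelerated inner iterations and a final run of the basic method.

\medskip
\noindent{\bf Method (TLM).}

{\em Step 0:} Set $u^{0}=y^{0}=x^{0}$ and $l=1$.

{\em Step 1:} Set $\varepsilon_l=4^{-l}$. Apply the method of Proposition \ref{pro:2.1} (iii) to $\varphi_{\varepsilon_l}$ with $u=u^{l-1}$, $L=2$ and $K=6\cdot2^{l}$. Denote the result by $u^{l}$.

{\em Step 2:} Compute $y^{l}=T^{2^{l}}u^{l}$, increase $l$ by one, and return to Step 1.
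\medskip

The report $w^{k}$ is the last point $y^{l}$ available after $k$ gradient evaluations.

\begin{theorem}\label{thm:3.1}
Let {\bf (A1)} hold. Then the reports of (TLM) converge strongly to $x^{\dagger}$, and $\Delta(w^{k})=O(k^{-2})$. Moreover, for each $\rho>0$ and all large $k$,
$$
\Delta(w^{k})\le\sup\bigl\{\Delta(T^{\lfloor k/28\rfloor}x):\ x\in D,\ \|x-x^{\dagger}\|\le\rho\bigr\}.
$$
\end{theorem}
{\bf Proof.}
Let $\bar u^{l}$ minimize $\varphi_{\varepsilon_l}$ over $D$. Strong convexity and Proposition \ref{pro:2.1} (iii) give
$$
0.5\varepsilon_l\|u^{l}-\bar u^{l}\|^{2}\le\varphi_{\varepsilon_l}(u^{l})-\varphi_{\varepsilon_l}(\bar u^{l})\le\varepsilon_l\|u^{l-1}-\bar u^{l}\|^{2}/9 .
$$
Hence $\|u^{l}-\bar u^{l}\|\le0.5\|u^{l-1}-\bar u^{l-1}\|+0.5\|\bar u^{l-1}-\bar u^{l}\|$ for $l\ge2$. Since $\bar u^{l}\to x^{\dagger}$, we obtain $u^{l}\to x^{\dagger}$. Since $\varphi_{\varepsilon_l}(\bar u^{l})\le f^{*}+0.5\varepsilon_l\|x^{\dagger}\|^{2}$, we also obtain $\Delta(u^{l})=O(4^{-l})$.

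By Proposition \ref{pro:2.1} (i), Step 2 increases neither the distance to $x^{\dagger}$ nor the error. The first $l+1$ stages use fewer than $28\cdot2^{l}$ gradients, so the last stage $l$ completed at time $k$ satisfies $2^{l}>k/28$. All the assertions follow.
\QED

\section{Lower complexity estimate}\label{sc:4}

We now describe functions for which a small error can be obtained in only two ways. One must either discover a long chain of random directions or move far along a known vector $b_l$. The vectors $b_l$ will tend weakly to zero, so a strongly convergent sequence can use only finitely many of them.

Let $Z=\ell^{2}$ with basis $e_0,e_1,\ldots$ For each $l\ge1$ we fix an integer $N_l\ge1$, a number $a_l>0$ and a vector $b_l\in Z$ such that
\begin{equation}\label{eq:4.1}
\sum_lN_la_l^{2}\le1/16,\qquad\|b_l\|\le4 .
\end{equation}
Set $\mu_l=a_l/(12N_l)$ and take integers $Q_l$ with $\sum_l98N_l^{2}/(\mu_l^{2}Q_l)\le0.01$. Let $V$ be the Hilbert sum of the spaces $V_{l,i}=\mathbb R^{Q_l}$, where $l\ge1$ and $1\le i\le N_l$. We call the set of pairs $(l,i)$ with the same $l$ a {\em block}. For each pair, we choose a standard basis vector $\xi_{l,i}$ of $V_{l,i}$ uniformly and independently. We set
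$$
H=Z\times V,\qquad x=(z,v),\qquad x^{0}=(e_1,0),\qquad\bar v=\sum_{l,i}a_l\xi_{l,i},
$$
so that $\|\bar v\|\le1/4$. Define the affine functions
$$
R_{l,i}(x)=\mu_l\bigl(a_l(1-\langle b_l,z\rangle)-3i\mu_l-\langle\xi_{l,i},v\rangle\bigr).
$$
Their gradients have norms at most $\sqrt2\mu_l\le1$, and $R_{l,i}(0)\le1$. Let $f$ be the envelope (\ref{eq:2.2}) of
\begin{equation}\label{eq:4.2}
F(x)=\max\Bigl\{0,\ 2\|x\|-4,\ G(z),\ \sup_{l,i}R_{l,i}(x),\ \sup_{l,i}P_{l,i}(x)\Bigr\}.
\end{equation}
The functions $G$ and $P_{l,i}$ will serve to steer the basic method. They are subject to the following conditions.

\medskip
{\bf (A2)} {\em The function $G$ is nonrandom, convex and $1$-Lipschitz. Next, $P_{l,i}(x)=g_{l,i}(z)-\nu_{l,i}\langle\xi_{l,i},v\rangle$, where the affine function $g_{l,i}$ and the number $\nu_{l,i}\in[0,\mu_l]$ are nonrandom, $P_{l,i}$ is $1$-Lipschitz, and $P_{l,i}(0)\le1$. Finally, if $\|x\|\le5$ and $\langle\xi_{l,i},v\rangle\le2\mu_l$, then $P_{l,i'}(x)\le P_{l,i}(x)$ for all $i'>i$.}

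\begin{lemma}\label{lm:4.1}
Let (\ref{eq:4.1}) and {\bf (A2)} hold. For each first-order method, the following is true with probability at least $0.99$: for all $l$ and all $k<N_l$,
\begin{equation}\label{eq:4.3}
f(w^{k})\ge a_l^{2}/(48N_l)\qquad\text{or}\qquad\langle(b_l,0),w^{k}\rangle>1/3 .
\end{equation}
\end{lemma}
{\bf Proof.}
Let $F_k$ be obtained from (\ref{eq:4.2}) by deleting all $R_{l,i}$ and $P_{l,i}$ with $i>k$. Consider the auxiliary run of the method in which the $k$-th query is answered by the envelope of $F_k$. In this run, the first $i$ queries and the first $i-1$ reports are independent of $\xi_{l,i}$. Let $E$ be the event that, for every pair $(l,i)$, each of these points $(z,v)$ satisfies
$$
\|v\|>7\qquad\text{or}\qquad|\langle\xi_{l,i},v\rangle|\le\mu_l .
$$
A vector of norm at most $7$ has at most $49/\mu_l^{2}$ coordinates exceeding $\mu_l$ in modulus. By the union bound and the choice of $Q_l$, the probability of $E$ is at least $0.99$.

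We show that on $E$ the auxiliary run coincides with the true one. Let $x$ be its $k$-th query and let $p=(\tilde z,\tilde v)$ be the proximal point of $x$ for $F_k$. Since $F\ge F_k$, it suffices to prove that $F(p)=F_k(p)$. Indeed, $p$ is then also the proximal point for $F$, and the two envelopes have the same value and gradient at $x$.

If $\|p\|\ge5$, each deleted function is at most $\|p\|+1\le2\|p\|-4$ at $p$, as required. Otherwise $\|x\|\le7$, so $x=(z,v)$ satisfies $|\langle\xi_{l,i},v\rangle|\le\mu_l$ for all $i\ge k$. For each block with $N_l>k$ we claim that
$$
\langle\xi_{l,k},\tilde v\rangle\le2\mu_l,\qquad\langle\xi_{l,i},\tilde v\rangle\ge-\mu_l\quad(i>k).
$$
If the first inequality fails, a small shift of $\tilde v$ along $-\xi_{l,k}$ increases $F_k$ at a rate at most $\mu_l$ and decreases $0.5\|p-x\|^{2}$ at a rate greater than $\mu_l$. If the second fails, a small shift along $\xi_{l,i}$ does not increase $F_k$ and decreases $\|p-x\|$. Both cases contradict the definition of $p$. The claim gives $R_{l,i}(p)\le R_{l,k}(p)$ for $i>k$, and {\bf (A2)} gives $P_{l,i}(p)\le P_{l,k}(p)$. Hence $F(p)=F_k(p)$.

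Now suppose that $E$ occurs, $k<N_l$, $w^{k}=(z,v)$ and $\langle b_l,z\rangle\le1/3$. If $\|v\|>7$, the proximal point of $w^{k}$ has norm at least $5$, and $f(w^{k})\ge6$. Otherwise $R_{l,N_l}(w^{k})\ge\mu_l(2a_l/3-a_l/4-\mu_l)$. The envelope of an affine function $R$ equals $R-0.5\|R'\|^{2}$, therefore
$$
f(w^{k})\ge\mu_l(5a_l/12-2\mu_l)\ge\mu_la_l/4=a_l^{2}/(48N_l).
$$
\QED

\section{Gradient method with Polyak's step-size}\label{sc:5}

For $D=H$ and a known value $f^{*}$, the method of \cite{Pol69} is
\begin{equation}\label{eq:5.1}
x^{k+1}=x^{k}-\frac{\Delta(x^{k})}{\|f'(x^{k})\|^{2}}\,f'(x^{k}).
\end{equation}
We first prescribe its trajectory and then choose the functions in (\ref{eq:4.2}) accordingly.

Take $N_l=2^{l}$ and $a_l=2^{-l/2}/(8l)$. We number the pairs $(l,i)$ by $n=2^{l}-2+i$, and write $\xi^{n}=\xi_{l,i}$ and $l(n)=l$. For $m\ge1$ set
$$
\kappa_m=2^{-(m+20)},\qquad\gamma_m=2^{-2(m+20)^{2}},\qquad\delta_m=\gamma_m\kappa_m^{2}/2 .
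$$
A comparison of the exponents gives
\begin{equation}\label{eq:5.2}
\gamma_m\le\kappa_m\kappa_{m+1},\qquad\gamma_m^{2}/2\le\delta_{m+1},\qquad7\gamma_{m+1}\le\delta_m .
\end{equation}
Let $n_0=0$ and $n_1=14$. For $j\ge1$, let $n_{j+1}\ge1/\delta_{2n_j}$ be the last index of some block. We call the interval $(n_{j-1},n_j]$ the $j$-th {\em epoch}. For each block $l$ in this epoch we set
$$
b_l=2(e_{j-1}+e_j+e_{j+1}).
$$
Then (\ref{eq:4.1}) holds.

Let $\zeta^{0}=e_1$. For $n$ in the $j$-th epoch, let $\zeta^{n}$ be the projection of $\zeta^{n-1}$ onto the ray with direction
$$
e_j\cos\phi_n+e_{j+1}\sin\phi_n,\qquad\phi_n=\frac\pi2\cdot\frac{n-n_{j-1}}{n_j-n_{j-1}}.
$$
Since $\cos\theta\ge1-\theta^{2}/2$, we have
$$
1\ge\|\zeta^{n}\|\ge1-\frac{\pi^{2}}8\sum_j\frac1{n_j-n_{j-1}}\ge\frac12 .
$$
The vector $\zeta^{n}-\zeta^{n-1}$ is a positive multiple of $-e_j\sin\phi_n+e_{j+1}\cos\phi_n$. Hence it is orthogonal to $\zeta^{n}$ and has a nonnegative inner product with every $\zeta^{n'}$, $n'>n$.

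Starting from $x^{0}=(e_1,0)$, define $x^{m}=x^{m-1}+s^{m}$, where
$$
s^{2n-1}=(\kappa_{2n-1}e_0,\ a_{l(n)}\xi^{n}),\qquad s^{2n}=(\kappa_{2n}e_0+\zeta^{n}-\zeta^{n-1},\ 0).
$$
These points have nonnegative coordinates, $\|x^{m}\|\le1.1$, $\kappa_m\le\|s^{m}\|\le1$, and
\begin{equation}\label{eq:5.3}
\langle x^{m'}-x^{m},s^{m}\rangle\ge\kappa_m\kappa_{m+1}\qquad\text{for }m'>m .
\end{equation}
They converge weakly to $x^{*}=(\sum_m\kappa_me_0,\bar v)$. Finally, set
$$
A_m(x)=\gamma_m\langle x^{m}-x,s^{m}\rangle+0.5\gamma_m^{2}\|s^{m}\|^{2},\qquad G=\sup_nA_{2n},\qquad P_{l,i}=A_{2n-1},
$$
where in the last formula $n$ is the number of the pair $(l,i)$.

\begin{lemma}\label{lm:5.1}
These functions satisfy {\bf (A2)}. Moreover, $f^{*}=f(x^{*})=0$, and method (\ref{eq:5.1}) started at $x^{0}$ generates the points $x^{m}$, with $f(x^{m-1})=\gamma_m\|s^{m}\|^{2}$.
\end{lemma}
{\bf Proof.}
The functions $A_{2n}$ are nonrandom and depend only on $z$. Let $m=2n-1$ and $l=l(n)$, so that $m\ge2^{l+1}-3$. Then $A_m$ has the form required in {\bf (A2)}, with $\nu_{l,i}=\gamma_ma_l\le\mu_l$. Each $A_{m'}$ is $1$-Lipschitz and is at most $7\gamma_{m'}$ on the ball $\|x\|\le5$. If $x$ lies in this ball and $\langle\xi^{n},v\rangle\le2\mu_l$, then, since $a_l^{2}\ge16\kappa_m$,
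$$
A_m(x)\ge\gamma_m\bigl(a_l(a_l-2\mu_l)-7\kappa_m\bigr)\ge\gamma_m\kappa_m\ge7\gamma_{m+1}.
$$
This proves {\bf (A2)}.

Inequality (\ref{eq:5.3}) remains true with $x^{*}$ in place of $x^{m'}$. By (\ref{eq:5.2}), $A_m(x^{*})\le0$ for all $m$. Also $R_{l,i}(x^{*})\le0$ and $\|x^{*}\|<2$. Hence $F(x^{*})=0$ and $f^{*}=f(x^{*})=0$.

Now fix $m\ge1$ and put $p=x^{m-1}+\gamma_ms^{m}$, which is a point of the segment $[x^{m-1},x^{m}]$. We have
$$
A_m(p)=\gamma_m(1-\gamma_m/2)\|s^{m}\|^{2}\ge\delta_m ,
$$
and we claim that $F(p)=A_m(p)$. Clearly $\|p\|<2$. By (\ref{eq:5.2}) and (\ref{eq:5.3}), $A_{m'}(p)\le0$ for $m'\le m-2$, $A_{m-1}(p)\le\gamma_{m-1}^{2}/2\le\delta_m$, and $A_{m'}(p)\le7\gamma_{m+1}\le\delta_m$ for $m'>m$.

It remains to bound $R_{l,i}(p)$. Let $\lceil m/2\rceil$ belong to the $j$-th epoch. Then $p=(z,v)$ satisfies $z_j+z_{j+1}\ge1/2$. Let $n$ be the number of the pair $(l,i)$.
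\begin{itemize}
\item If $n\le n_{j-1}$, then $\langle\xi^{n},v\rangle=a_l$, so $R_{l,i}(p)\le0$.
\item If $n_{j-1}<n\le n_{j+1}$, then $\langle b_l,z\rangle\ge1$, so $R_{l,i}(p)\le0$.
\item If $n>n_{j+1}$, then $R_{l,i}(p)\le\mu_la_l\le1/n\le\delta_{2n_j}\le\delta_m$.
\end{itemize}
The claim follows. It gives $x^{m-1}-p=-\gamma_ms^{m}\in\partial F(p)$. By Proposition \ref{pro:2.2}, $f'(x^{m-1})=-\gamma_ms^{m}$ and $f(x^{m-1})=\gamma_m\|s^{m}\|^{2}$. Thus, step (\ref{eq:5.1}) leads from $x^{m-1}$ to $x^{m}$.
\QED

\begin{theorem}\label{thm:5.1}
There are a constant $c>0$, a starting point $x^{0}$, and a random problem satisfying {\bf (A1)} with $D=H$ and $f^{*}=0$, such that:

(i) for every realization, the iterates of (\ref{eq:5.1}) converge weakly to a solution, and $\Delta(x^{k})\le2^{-k^{2}}$ for all $k$;

(ii) for each first-order method, with probability at least $0.99$, either its reports do not converge strongly, or
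$$
\Delta(w^{k})\ge c/(k\ln k)^{2}\qquad\text{for all large }k .
$$
\end{theorem}
{\bf Proof.}
Assertion (i) follows from Lemma \ref{lm:5.1}. For each $k$, apply Lemma \ref{lm:4.1} with the block $l$ defined by $2^{l-1}\le k<2^{l}$. As $k\to\infty$, the vectors $b_l$ tend weakly to zero. If $\{w^{k}\}$ converges strongly, then $\langle(b_l,0),w^{k}\rangle\to0$. Hence (\ref{eq:4.3}) gives $\Delta(w^{k})\ge1/(3072\,l^{2}4^{l})$ for all large $k$, which proves (ii).
\QED

By Theorem \ref{thm:3.1}, the bound in (ii) is sharp up to the logarithmic factor.

\section{Gradient projection method with a fixed step-size}\label{sc:6}

For method (\ref{eq:2.1}), Lemma \ref{lm:2.1} excludes an exponential gap that persists for all $k$. We now show that such a gap can occur along a sequence of accuracies, under any rate that violates (\ref{eq:2.3}).

Let $\{r_k\}$ be positive and nonincreasing with $\sum_k\sqrt{r_k/k}=\infty$. Let $\{\chi_k\}$ be positive with $\liminf_k\chi_k=0$. By the condensation test, the numbers
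$$
\sigma_m=\min\{1,\sqrt{2^{m}r_{2^{m+1}}}\}
$$
have an infinite sum. Set $c_0=10^{-6}$ and $m_1=1$. For $j=1,2,\ldots$ we make the following choices in turn.

(a) Choose an integer interval $I_j=\{m_j,\ldots,m_j'\}$ so long that
$$
c_j=\frac{\pi}{2\sum_{m\in I_j}\sigma_m}\le\frac{c_{j-1}}2 .
$$
For $m\in I_j$ set $\theta_m=c_j\sigma_m$, $\psi_m=2^{-m}\theta_m^{2}$ and $\eta_m=300\cdot2^{-m}\theta_m$.

(b) Choose an integer $K_j$ such that, with $\alpha_j=\chi_{K_j}/K_j^{2}$,
$$
\log_2K_j\ge2^{m_j'+1},\qquad\chi_{K_j}\le2^{-j}/3072,\qquad4\alpha_j\le\psi_{m_j'} .
$$
Define the $j$-th block by $N_j=K_j+1$, $a_j=\sqrt{48N_j\alpha_j}$ and $b_j=2e_{j+1}$. Then $N_ja_j^{2}\le2^{-j}/16$ and $\mu_ja_j=4\alpha_j$.

(c) Choose an integer $m_{j+1}\ge m_j'+5$ such that
$$
2^{-m_{j+1}}<\alpha_j,\qquad\sum_{l\le j}N_l/\mu_l^{2}\le4^{m_{j+1}} .
$$

Let $I=\bigcup_jI_j$, and let $m^{+}$ denote the successor of $m$ in $I$. The numbers $\psi_m=c_j^{2}\min\{2^{-m},r_{2^{m+1}}\}$ do not increase along $I$, and
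\begin{equation}\label{eq:6.1}
\eta_m\le2^{-m},\qquad2400\psi_m\le\min\{2^{-m},r_{2^{m+1}}\},\qquad\sum_{m\in I}\theta_m^{2}\le2\cdot10^{-6}.
\end{equation}
For $m\in I_j$ put $\phi_m=\theta_{m_j}+\dots+\theta_m\in(0,\pi/2]$ and
$$
C_m=\{z\ge0:\ z_0=\dots=z_{j-1}=0,\ \ z_j\sin\phi_m\le z_{j+1}\cos\phi_m\}.
$$
These closed convex cones decrease along $I$, and $C_{m_j'}=\{z\ge0:z_0=\dots=z_j=0\}$. In (\ref{eq:4.2}) we take
$$
G(z)=\sup_{m\in I}\eta_m\dist(z,C_m),\qquad P_{l,i}=0 .
$$
Then (\ref{eq:4.1}) and {\bf (A2)} hold, and $x^{*}=(0,\bar v)$ satisfies $F(x^{*})=f(x^{*})=0$.

Each point of $C_m$ can be moved into $C_{m^{+}}$ by a rotation through an angle at most $\theta_{m^{+}}$ in one coordinate plane. For $i\le n$ in $I$ we have $\eta_n\theta_i=300\sqrt{\psi_n\psi_i}\,2^{-(n-i)/2}$. Therefore, if $z\in C_m$ and $\|z\|\le1.04$, then
\begin{equation}\label{eq:6.2}
G(z)\le1.04\sup_{n\in I,\,n>m}\ \sum_{i\in I,\,m<i\le n}\eta_n\theta_i\le1200\,\psi_{m^{+}} .
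\end{equation}
The same argument gives $G(e_1)\le1200\,\psi_{m_1}$.

Let $x^{k}=(z^{k},v^{k})$ be generated by (\ref{eq:2.1}) with $D=H$ and $x^{0}=(e_1,0)$. By Proposition \ref{pro:2.2}, $x^{k}$ is the proximal point of $x^{k-1}$, so
$$
g^{k}=x^{k-1}-x^{k}\in\partial F(x^{k}).
$$

\begin{lemma}\label{lm:6.1}
The iterates have nonnegative coordinates, $\|z^{k}\|\le1.04$, and $\|x^{k}\|\le1.3$. Moreover,
\begin{gather}
F(x^{k})\le F(x^{k-1})-\|g^{k}\|^{2},\label{eq:6.3}\\
\|z^{k}\|^{2}\ge\|z^{k-1}\|^{2}-2F(x^{k-1}),\label{eq:6.4}\\
\sum_{i\ge j+2}(z_i^{k})^{2}\le1/256\qquad\text{for }k\le2^{m_j'+1}.\label{eq:6.5}
\end{gather}
\end{lemma}
{\bf Proof.}
Replacing a point with its positive part increases neither $F$ nor the distance to a nonnegative point. Hence the proximal point of a nonnegative point is nonnegative. The norm bounds follow from $\|x^{k}-x^{*}\|\le\|x^{0}-x^{*}\|\le1.04$. In particular, the term $2\|x\|-4$ is negative near each iterate. Relation (\ref{eq:6.3}) is the subgradient inequality.

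The function $G$ is positively homogeneous, and the functions $R_{l,i}$ do not increase with the coordinates of $z$. Hence $F((1+t)z^{k},v^{k})\le(1+t)F(x^{k})$ for small $t>0$, which gives $\langle g^{k},(z^{k},0)\rangle\le F(x^{k})$. It follows that
$$
\|z^{k-1}\|^{2}-\|z^{k}\|^{2}\le2F(x^{k})+\|g^{k}\|^{2}\le2F(x^{k-1}).
$$

Finally, let $u$ be the part of $g^{k}$ in the coordinates $z_i$, $i\ge j+2$. The points $x^{k}+tu$, $0\le t\le1$, are nonnegative. Along this segment, the terms of $F$ that come from $I_1,\ldots,I_j$ and from the blocks $l\le j$ are constant. Those from later intervals and blocks are $2^{-m_{j+1}}$-Lipschitz in $z$, by (b) and (\ref{eq:6.1}). Thus, for small $t>0$,
$$
t\|u\|^{2}\le F(x^{k}+tu)-F(x^{k})\le t\,2^{-m_{j+1}}\|u\| .
$$
So $\|u\|\le2^{-m_j'-5}$, and summation over the steps gives (\ref{eq:6.5}).
\QED

\begin{lemma}\label{lm:6.2}
Set $k_{m_1}=0$ and $k_{m^{+}}=2^{m+1}$ for $m\in I$. Then
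\begin{equation}\label{eq:6.6}
F(x^{k})\le2400\,\psi_m\qquad\text{for all }m\in I,\ k\ge k_m .
\end{equation}
Besides, $z^{k}_{j+1}\ge1/2$ for $2^{m_j'}<k\le2^{m_j'+1}$.
\end{lemma}
{\bf Proof.}
We use induction along $I$. For $m=m_1$, (\ref{eq:6.6}) follows from (\ref{eq:6.3}), the bound on $G(e_1)$, and $R_{l,i}(x^{0})\le4\alpha_l\le\psi_{m_1}$.

Suppose that (\ref{eq:6.6}) holds up to some $m\in I_j$, and let $2^{m}<k\le2^{m+1}$. By (\ref{eq:6.1}),
$$
\sum_{i<k}F(x^{i})\le2400\sum_{n\in I}2^{n+1}\psi_n\le0.01 ,
$$
so (\ref{eq:6.4}) gives $\|z^{k}\|^{2}\ge0.98$. Put $\tilde z=\pi_{C_m}(z^{k})$. Then
$$
d=\|z^{k}-\tilde z\|\le F(x^{k})/\eta_m\le8\theta_m .
$$
If $m=m_j'$, then $d$ is the norm of $(z_0^{k},\ldots,z_j^{k})$. In this case (\ref{eq:6.5}) yields $\tilde z_{j+1}=z^{k}_{j+1}\ge1/2$, which is the second assertion.

We now construct a nearby point with a smaller value of $F$. Set $q=(\tilde z,\tilde v)$, where
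$$
\tilde v=v^{k}+\sum_{l<j}\sum_{i\le N_l}\bigl(F(x^{k})/\mu_l+2a_ld\bigr)\xi_{l,i}.
$$
By (c) and (\ref{eq:4.1}), $\|\tilde v-v^{k}\|\le2^{m_j}F(x^{k})+d/2$. Since $\eta_m\le2^{-m_j}$, we obtain
\begin{equation}\label{eq:6.7}
\|q-x^{k}\|\le3F(x^{k})/\eta_m\le24\theta_m ,
\end{equation}
and in particular $\|q\|<2$. The choice of $\tilde v$ gives $R_{l,i}(q)\le0$ for $l<j$. If $m=m_j'$, then also $R_{j,i}(q)\le0$, because $\langle b_j,\tilde z\rangle\ge1$. In all the remaining cases $m_l'\ge m^{+}$, so $R_{l,i}(q)\le4\alpha_l\le\psi_{m^{+}}$. Together with (\ref{eq:6.2}), this gives $F(q)\le1200\,\psi_{m^{+}}$.

Suppose that $F(x^{2^{m+1}})>2400\,\psi_{m^{+}}$. For each $k$ under consideration we then have $F(q)<F(x^{k})/2$, and (\ref{eq:6.7}) gives
$$
\|g^{k}\|\ge\frac{F(x^{k})-F(q)}{\|x^{k}-q\|}\ge\frac{\eta_m}6 .
$$
By (\ref{eq:6.3}), these $2^{m}$ steps decrease $F$ by at least $2^{m}\eta_m^{2}/36=2500\,\psi_m$. This is impossible, since $F\ge0$ and $F(x^{2^{m}})\le2400\,\psi_m$. Hence (\ref{eq:6.6}) holds for $m^{+}$.
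\QED

\begin{theorem}\label{thm:6.1}
Let $\{r_k\}$ be positive and nonincreasing with $\sum_k\sqrt{r_k/k}=\infty$, and let $\{\chi_k\}$ be positive with $\liminf_k\chi_k=0$. Then there are integers $K_j\to\infty$ with $\chi_{K_j}\to0$, a starting point $x^{0}$, and a random problem satisfying {\bf (A1)} with $D=H$, such that, for $\alpha_j=\chi_{K_j}/K_j^{2}$:

(i) for every realization, the iterates of (\ref{eq:2.1}) satisfy $\Delta(x^{k})\le r_k$ for all $k\ge1$, but do not converge strongly;

(ii) these iterates satisfy $\Delta(x^{k})<\alpha_j$ for all $k\ge\log_2K_j$;

(iii) for each first-order method, with probability at least $0.99$, either its reports do not converge strongly, or $\min_{k\le K_j}\Delta(w^{k})\ge\alpha_j$ for all large $j$.
\end{theorem}
{\bf Proof.}
Recall that $\Delta=f\le F$. Given $k\ge1$, take the least $m\in I$ with $2^{m+1}>k$. Then $k\ge k_m$, so (\ref{eq:6.6}) and (\ref{eq:6.1}) give $\Delta(x^{k})\le r_{2^{m+1}}\le r_k$. For a strongly convergent sequence, the coordinate $z_{j+1}$ tends to zero as $j\to\infty$, uniformly over the members of the sequence. Hence the second assertion of Lemma \ref{lm:6.2} completes the proof of (i).

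If $k\ge\log_2K_j$, then $k\ge k_{m_{j+1}}$ by (b). Thus $\Delta(x^{k})\le2^{-m_{j+1}}<\alpha_j$, which is (ii).

Finally, $a_j^{2}/(48N_j)=\alpha_j$. If the reports converge strongly, the same uniformity excludes the second alternative in (\ref{eq:4.3}) for all large $l=j$ and all $k$. So Lemma \ref{lm:4.1} gives (iii).
\QED

We can now describe all the rates that are compatible with strong convergence. Denote by $\mathcal P(r)$ the class of problems satisfying {\bf (A1)}, each taken with a starting point $x^{0}\in D$, for which $\Delta(T^{k}x^{0})=O(r_k)$. The constants in $O(\cdot)$ may depend on the problem, and also on the seed for a randomized method.

\begin{theorem}\label{thm:6.2}
Let $\{r_k\}$ be positive and nonincreasing.

(i) Method (\ref{eq:2.1}) converges strongly on every problem in $\mathcal P(r)$ if and only if $\sum_k\sqrt{r_k/k}<\infty$.

(ii) There is a first-order method that, on every problem in $\mathcal P(r)$, almost surely converges strongly with $\Delta(w^{k})=O(r_k)$, if and only if
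$$
\sum_k\sqrt{r_k/k}<\infty\qquad\text{or}\qquad\liminf_{k\to\infty}k^{2}r_k>0 .
$$
\end{theorem}
{\bf Proof.}
Assertion (i) follows from Proposition \ref{pro:2.1} (i), Lemma \ref{lm:2.1} and Theorem \ref{thm:6.1} (i).

Under the first condition in (ii), we can use (\ref{eq:2.1}) itself. Under the second, we can use (TLM). If both fail, we apply Theorem \ref{thm:6.1} with $\chi_k=k\sqrt{r_k}$. All the realizations belong to $\mathcal P(r)$. A method that converges strongly almost surely on each of them satisfies, with probability at least $0.99$,
$$
\Delta(w^{K_j})/r_{K_j}\ge1/\chi_{K_j}\qquad\text{for all large }j .
$$
Since $\chi_{K_j}\to0$, it cannot almost surely have the rate $O(r_k)$ on each of them.
\QED

For instance, the rate $O(1/(k\ln^{p}k))$ forces strong convergence of (\ref{eq:2.1}) exactly when $p>2$.

\section{Conditional gradient method}\label{sc:7}

Let $D$ now be bounded and accessible through linear minimization. The basic method is as follows; see \cite{FW56,LP66}.

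\medskip
\noindent{\bf Method (CGM).}

{\em Step 0:} Take $x^{0}\in D$ and $k=0$.

{\em Step 1:} Let $y^{k}$ be any minimizer of $\langle f'(x^{k}),\cdot\rangle$ over $D$, and let $d^{k}=y^{k}-x^{k}$.

{\em Step 2:} Let $\lambda_k$ minimize $f(x^{k}+\lambda d^{k})$ over $\lambda\in[0,1]$. Put $x^{k+1}=x^{k}+\lambda_kd^{k}$, increase $k$ by one, and return to Step 1.
\medskip

Its Armijo version, with parameters $\beta,\theta\in(0,1)$, takes the largest $\lambda_k\in\{1,\theta,\theta^{2},\ldots\}$ such that $f(x^{k}+\lambda_kd^{k})\le f(x^{k})+\beta\lambda_k\langle f'(x^{k}),d^{k}\rangle$.

A {\em linear minimization method} knows $f$ completely and is given $x^{0}\in D$. It chooses arbitrary vectors $c\in H$, adaptively and possibly at random, and an oracle returns an exact minimizer of $\langle c,\cdot\rangle$ over $D$. The report $w^{k}$ lies in the convex hull of $x^{0}$ and the first $k$ answers; cf.\ \cite{Lan13}. A deterministic method whose reports are feasible for every set and oracle must have this property, because the hull is itself consistent with the answers. The rule by which the oracle resolves ties is part of the problem. Our lower bound uses a specific rule, whereas the estimate for (CGM) holds for any rule.

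The notation below is independent of Sections \ref{sc:4}--\ref{sc:6}. For $n\ge1$ set $\rho_n=10^{-n}$ and $M_n=2/\rho_n^{2}$. Let $V$ be the Hilbert sum of the spaces $\mathbb R^{M_m}$, $m\ge1$, and let $Z=\ell^{2}$ with basis $e_1,e_2,\ldots$ We take
$$
H=\mathbb R\times\mathbb R\times V\times Z,\qquad x=(t,s,v,z),\qquad f(x)=s+0.5t^{2}+0.5\|v\|^{2}.
$$
Let $S_m\subset\mathbb R^{M_m}$ consist of the standard basis vectors minus their mean. The vectors of $S_m$ have zero sum, squared norms $1-1/M_m$, and pairwise inner products $-1/M_m$.

Choose independent uniform signs $\omega_1,\omega_2,\ldots$ and set
$$
\tau_n=\sum_{i\le n}\omega_i\rho_i,\qquad\tau=\lim_{n\to\infty}\tau_n ,
$$
so that $|\tau-\tau_n|\le\rho_n/9$. Let $n_1=1$, $n_{j+1}=1000^{n_j}$, and $j(n)=j$ for $n_j\le n<n_{j+1}$. For each $n\ge1$ and each of the two values $t=\tau_n\pm\rho_n$, we introduce a {\em main atom} of level $n$,
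$$
(t,\ \rho_n^{2}-0.5t^{2},\ 0,\ e_{j(n)}),
$$
and the {\em auxiliary atoms} of level $n$,
$$
(t,\ 2\rho_n^{2}-0.5t^{2},\ v,\ z),\qquad v\in\bigcup_{m\ge n}S_m,\quad z\in\{0\}\cup\{e_j:j\ge j(n)\}.
$$
Let $D$ be the closed convex hull of all the atoms. It is bounded and contains the weak limit $x^{*}=(\tau,-0.5\tau^{2},0,0)$ of the main atoms. The main atoms give fast progress in $f$ but stay far from $x^{*}$. The auxiliary atoms allow one to approach $x^{*}$, but many of them are needed to average out the component $v$.

Put $h(x)=\langle f'(x^{*}),x-x^{*}\rangle=s+\tau t-0.5\tau^{2}$. Then
\begin{equation}\label{eq:7.1}
f(x)=h(x)+0.5(t-\tau)^{2}+0.5\|v\|^{2}.
\end{equation}
An atom $a$ of level $n$ has $|t-\tau|\le10\rho_n/9$, hence
\begin{equation}\label{eq:7.2}
h(a)\ge\rho_n^{2}-0.5(t-\tau)^{2}\ge\rho_n^{2}/3 .
\end{equation}
Consequently, the inequalities
\begin{equation}\label{eq:7.3}
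(t-\tau)^{2}\le4h(x),\qquad0\le z_j\le3h(x)/\rho_{n_{j+1}}^{2}\quad(j\ge1)
\end{equation}
hold on the atoms, and by convexity and continuity they hold on $D$. By (\ref{eq:7.1}) and (\ref{eq:7.3}), $f^{*}=0$, the point $x^{*}$ is the only solution, and every minimizing sequence in $D$ converges weakly to $x^{*}$.

We first bound the curvature of $f$ along the directions of (CGM). This is a growth property of the kind used in \cite{Pen23}.

\begin{lemma}\label{lm:7.1}
Let $x\in D$, let $y$ minimize $\langle f'(x),\cdot\rangle$ over $D$, and let $\mu=\langle f'(x),x-y\rangle$. Then $\mu\ge\Delta(x)$ and
$$
f(x+\lambda(y-x))\le f(x)-\lambda(1-25\lambda)\mu\qquad\text{for }\lambda\in[0,1].
$$
\end{lemma}
{\bf Proof.}
The first inequality follows from convexity. Write $x=(t,s,v,z)$, $y=(\tilde t,\tilde s,\tilde v,\tilde z)$ and $g=f'(x)=(t,1,v,0)$.

We show that $\tilde v=0$. Fix $m$. Since $x\in D$, we have $\langle v,u\rangle\ge-1/M_m$ for all $u\in S_m$. Let $a$ be an auxiliary atom of level $n\le m$ with component $u\in S_m$, and let $a'$ be the main atom with the same level and first coordinate. Then
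$$
\langle g,a-y\rangle\ge\langle g,a-a'\rangle=\rho_n^{2}+\langle v,u\rangle\ge\rho_m^{2}/2 .
$$
Hence every atom $a$ satisfies $\langle g,a-y\rangle\ge0.5\rho_m^{2}\|a^{(m)}\|$, where $a^{(m)}$ is its component in $\mathbb R^{M_m}$. This inequality extends to all $a\in D$. Taking $a=y$ for each $m$ gives $\tilde v=0$.

Now (\ref{eq:7.3}) yields
$$
0\ge\langle g,y-x^{*}\rangle=h(y)+(t-\tau)(\tilde t-\tau)\ge(\tilde t-\tau)^{2}/4-|t-\tau|\,|\tilde t-\tau| .
$$
Therefore $|\tilde t-t|\le5|t-\tau|$. By (\ref{eq:7.1}), $(\tilde t-t)^{2}+\|v\|^{2}\le50\Delta(x)\le50\mu$. It remains to use the identity
$$
f(x+\lambda(y-x))=f(x)-\lambda\mu+0.5\lambda^{2}\bigl((\tilde t-t)^{2}+\|v\|^{2}\bigr).
$$
\QED

Next we define the oracle. For $c=(c_1,c_2,c_v,c_z)$, let $n(c)$ be the least $n\ge1$ such that
\begin{equation}\label{eq:7.4}
|c_1-c_2\tau_n|\ge3c_2\rho_n ,
\end{equation}
and let $n(c)=\infty$ if there is no such $n$.

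\begin{lemma}\label{lm:7.2}
If $n(c)<\infty$, the minimum of $\langle c,\cdot\rangle$ over $D$ is attained at an atom of level at most $n(c)$.
\end{lemma}
{\bf Proof.}
Let $n=n(c)$ and let $a=(t,s,v,z)$ be an atom of a higher level. Then $|t-\tau_n|\le\rho_n/4$. In the $(t,s)$-plane, the auxiliary atoms of level $n$ give two points, and the segment between them has slope $-\tau_n$. It passes above $(t,s)$ at the vertical distance
$$
2\rho_n^{2}-0.5\bigl(\rho_n^{2}-(t-\tau_n)^{2}\bigr)-(s+0.5t^{2})\in[0,2\rho_n^{2}].
$$
Hence one of its endpoints $(\tilde t,\tilde s)$ satisfies
$$
c_1(\tilde t-t)+c_2(\tilde s-s)\le2\rho_n^{2}\max\{c_2,0\}-0.75\rho_n|c_1-c_2\tau_n|\le0,
$$
where we used (\ref{eq:7.4}). The component $z$ is admissible for auxiliary atoms of level $n$, and so is $v$ unless $v=0$. In that case we replace $v$ with some $u\in S_n$ such that $\langle c_v,u\rangle\le0$. Thus, some atom of level $n$ is at least as good as $a$.

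The numbers $\min_{u\in S_m}\langle c_v,u\rangle$ are nonpositive and tend to zero, and $\langle c_z,e_j\rangle\to0$. Therefore the minimum over the atoms of each level is attained, and the assertion follows.
\QED

We enumerate the atoms by their labels (level, sign, type, $v$, $z$), in an order that does not depend on $\omega$. The oracle returns the first minimizer among the atoms of level at most $n(c)$. This answer depends only on $c$ and $\omega_1,\ldots,\omega_{n(c)}$. If $n(c)=\infty$, it returns any minimizer. As the starting point of the competing method we take the main atom with $t=\tau_1+\rho_1$ of level $1$.

\begin{lemma}\label{lm:7.3}
For each linear minimization method, almost surely, for all large $k$ the first $k$ answers are atoms of level at most $4k$.
\end{lemma}
{\bf Proof.}
Fix the seed, denote the queries by $c^{k}$, and set $L_0=1$, $L_k=\max\{L_{k-1},n(c^{k})\}$. By induction, $L_k$ is a stopping time for $\{\omega_i\}$, and the first $k$ answers and the query $c=c^{k+1}$ are determined by $\omega_1,\ldots,\omega_{L_k}$. Given these signs, the later ones are independent and uniform.

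For $i\ge1$, the event $L_{k+1}>L_k+i$ requires $c_2>0$ and $|c_1/c_2-\tau_{L_k+i}|<3\rho_{L_k+i}$. Two sign sequences that differ before the index $L_k+i$ give values of $\tau_{L_k+i}$ at distance at least $17\rho_{L_k+i}$. Hence this event has conditional probability at most $2^{1-i}$. In particular, all $L_k$ are almost surely finite, and the conditional expectation of $2^{(L_{k+1}-L_k)/2}$ is at most
$$
\sum_{i\ge2}2^{i/2}\,2^{1-i}=2+\sqrt2 .
$$
By Markov's inequality, $L_k>4k$ has probability at most $((2+\sqrt2)/4)^{k}$. The Borel--Cantelli lemma completes the proof.
\QED

\begin{theorem}\label{thm:7.1}
For the quadratic function $f$, the random bounded set $D$ and the oracle described above, the problem has a unique solution $x^{*}$, and the following assertions hold.

(i) For every realization and every $x^{0}\in D$, the iterates of (CGM) converge weakly to $x^{*}$, and
$$
\Delta(x^{k})\le0.99^{k}\Delta(x^{0}).
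$$
The same is true for the Armijo version, with $1-\beta\theta(1-\beta)/25$ in place of $0.99$.

(ii) For each linear minimization method started at the specified atom, almost surely, for all large $k$,
$$
\Delta(w^{k})>1/(50k)\qquad\text{or}\qquad\|w^{k}-x^{*}\|>1/2 .
$$
In particular, almost surely, strong convergence of $\{w^{k}\}$ implies $\Delta(w^{k})>1/(50k)$ for all large $k$.
\end{theorem}
{\bf Proof.}
The first estimate follows from Lemma \ref{lm:7.1} with $\lambda=1/50$. By the same lemma, the Armijo test accepts each $\lambda\le(1-\beta)/25$, so $\lambda_k\ge\theta(1-\beta)/25$. In both cases the iterates form a minimizing sequence, which proves (i).

Let $k$ be as in Lemma \ref{lm:7.3}, and suppose that $w=w^{k}=(t,s,v,z)$ satisfies $\Delta(w)\le1/(50k)$. The point $w$ is a convex combination of atoms of level at most $4k$, and at most $k$ of them are auxiliary. By (\ref{eq:7.1}) and (\ref{eq:7.2}), the atoms of levels $n$ with $100^{n}\le k$ have total weight at most $3kh(w)\le0.06$.

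Let $p$ be the total weight of the auxiliary atoms, and let $p_m$ be the weight of those with a component in $S_m$. The latter have levels $n\le m$, so (\ref{eq:7.2}) gives $\sum_mp_m/M_m\le1.5h(w)$. From the inner products in $S_m$ and the Cauchy--Schwarz inequality we obtain
$$
\|v\|^{2}\ge p^{2}/k-\sum_mp_m^{2}/M_m\ge p^{2}/k-1.5h(w).
$$
By (\ref{eq:7.1}), $p^{2}\le2k\Delta(w)$, that is, $p\le0.2$.

Thus, weight at least $0.74$ is carried by main atoms whose levels satisfy $100^{n}>k$ and $n\le4k$. Let $n$ be the least of these levels and let $j=j(n)$. Then
$$
4k<4\cdot100^{n}<1000^{n_{j+1}}=n_{j+2},
$$
so the last component of each of these atoms is $e_j$ or $e_{j+1}$. The last components of all the atoms are nonnegative, hence $z_j+z_{j+1}\ge0.74$ and
$$
\|w-x^{*}\|\ge0.74/\sqrt2>1/2 .
$$
This proves the alternative in (ii). If the reports converge strongly to $x^{*}$, it gives the last assertion. If they converge strongly to another point, their errors have a positive limit.
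\QED

The regularized method of \cite[Section 5]{Kon17} is a strongly convergent linear minimization method with complexity $O(\alpha^{-1-2\sigma})$ for any prescribed $\sigma\in(0,1]$. Hence the exponent in (ii) is sharp. The choice of the step-size in (i) matters. The rule $\lambda_k=\min\{1,-\langle f'(x^{k}),d^{k}\rangle/(L\|d^{k}\|^{2})\}$ satisfies the descent condition of Lemma \ref{lm:2.1}, so under this rule a linear rate would already imply strong convergence.

\section{Conclusions}\label{sc:8}

Strong convergence costs almost nothing in worst-case complexity estimates, but it can have an exponential cost on a given problem. On our examples for the conditional gradient method with line search and for Polyak's method, it pushes every method in the corresponding oracle model back to the worst-case rate, up to logarithmic factors in the second case. For the conditional gradient method this happens even though the linear rate holds from every starting point. For gradient projection with step-size $1/L$, rates that are uniform near the minimal norm solution can always be retained, and Theorem \ref{thm:6.2} determines which rates from a single starting point can be. All the examples are infinite-dimensional and were built for this purpose. We do not know how often the same effect occurs in applied ill-posed problems.

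\end{document}
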